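# The Plenary Hull of the Clarke Generalized Jacobian of the Projection onto the Positive Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set obtained by applying the Clarke generalized Jacobian at zero of the projection onto the positive semidefinite cone to a fixed symmetric $n\times n$ matrix $H$. Its extreme points are the symmetric $Y$ for which $Y(H-Y)$ is nilpotent. Generating these sets for all $H$ takes exactly $2\lfloor n/2\rfloor+2$ of the $2^n$ patterns in the formula of Malick and Sendov. After centering, the support function of the set is, up to universal constant factors, an explicit function of eigenvalues alone. Consequently, for every $H$ and every norm, invariant or not, the absolute value maximizes $\sup_X\|f(X+H)-f(X)\|$ over 1-Lipschitz functions $f$, up to a universal factor. We also show that the self-adjoint part of the plenary hull exceeds the Jacobian by a dilation factor of order exactly $n$.

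**Keywords:** positive semidefinite cone, Clarke generalized Jacobian, plenary hull, matrix absolute value, triangular truncation, Calderón operator.

**Mathematics Subject Classification (2020):** primary: 49J52, 47A55; secondary: 15A60, 90C22.

## 1 Introduction

### 1.1 Motivations

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\mathrm P$ be the projection onto its positive semidefinite cone. Malick and Sendov [12] expressed the Clarke generalized Jacobian $\mathcal J=\partial_C\mathrm P(0)$ as the convex hull of $2^n$ orbits of the orthogonal group, one for each symmetric staircase of zeros and ones.

The mean value theorem and the usual nonsingularity conditions use a generalized Jacobian only through the sets $\mathcal JH=\{VH\mid V\in\mathcal J\}$. Here these sets have a concrete meaning: $\mathcal JH$ is the closed convex hull of all increments $\mathrm P(X+H)-\mathrm P(X)$ caused by one perturbation $H$. This suggests three questions.

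(i) What are the extreme points of $\mathcal JH$, and how many staircases are needed to produce them?

(ii) How wide is $\mathcal JH$ in a given direction $K$?

(iii) How closely do the sets $\mathcal JH$ determine $\mathcal J$?

Sections 2, 3 and 4 answer them in turn. The central result is Theorem 3.6. Up to universal constant factors, the width in (ii) equals
$$
\sum_i s_i(H)s_i(K)+\sum_{i,j}\frac{s_i(H^\circ)\,s_j(K^\circ)}{\max\{i,j\}},
$$
where the $s_i$ are singular values and $H^\circ$ is the traceless part of $H$. In particular, the relative position of the eigenvectors of $H$ and $K$ affects the width only by a bounded factor.

The information carried by the sets $\mathcal JH$ is the plenary hull of Sweetser [16]; see [7] for its general theory. Generalized Jacobians of $\mathrm P$ and of other spectral operators are studied in [12, 13, 5]. We know of no earlier study of the plenary hull for $\mathrm P$.

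The closest work on (ii) concerns the absolute value $|X|=2\mathrm P(X)-X$. Its Lipschitz constant is unbounded with the dimension in the spectral norm [8], and bounded in the Schatten $p$-norms for $1<p<\infty$ [4]. Other symmetric norms are treated in [6]. Potapov and Sukochev [14] extended the Schatten estimate to all Lipschitz functions, and the weak-type endpoint was proved in [2]. Sukochev, Tulenov and Zanin [15] showed that the Calderón kernel $1/\max\{i,j\}$ describes the optimal range of triangular truncation, and derived Lipschitz estimates from this.

All these results concern unitarily invariant norms or quasi-norms, and their lower bounds use specially constructed operators. Our upper bound is a routine consequence of [2], along the lines of [15]. The new part is the matching lower bound for every prescribed pair $H,K$. It is what allows arbitrary norms and arbitrary perturbations in Corollary 3.8.

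### 1.2 Basic notation

Eigenvalues $\lambda_i(H)$ and singular values $s_i(H)$ are listed in nonincreasing order. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The Euclidean norm of a vector is $\|\cdot\|$. A constant is *universal* if it depends on nothing, in particular not on $n$. We do not optimize constants.

Put $H^\circ=H-\frac1n(\operatorname{tr}H)I$ and
$$
N_0(H,K)=\sum_i s_i(H)s_i(K),\qquad
N_1(H,K)=\sum_{i,j}\frac{s_i(H)s_j(K)}{\max\{i,j\}},
$$
$$
N(H,K)=N_0(H,K)+N_1(H^\circ,K^\circ).
$$

The spectral theorem gives every $H\in S^n$ a decomposition
$$
H=\sum_{a=1}^n\big(s_a(H)-s_{a+1}(H)\big)H_a,\qquad s_{n+1}(H)=0,\tag{1}
$$
where $H_a\in S^n$ has $a$ singular values equal to one and the others zero. Both $N_0$ and $N_1$ expand bilinearly along the decompositions (1) of their arguments.

Standard matrix inequalities and the Daleckii–Krein formula can be found in [1].

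### 1.3 The Jacobian and its plenary hull

For $U\in O(n)$ and $D\in S^n$, define a self-adjoint operator on $S^n$ by
$$
(U\cdot D)H=U\big(D\circ(U^\top HU)\big)U^\top,
$$
where $\circ$ is the entrywise product. A *staircase* is a symmetric matrix of zeros and ones with nonincreasing rows. If $D$ is a staircase, then $U\cdot D$ is an orthogonal projector, which we call a *staircase projector*.

**Theorem 1.1 (Malick and Sendov [12, Theorem 3.7 and Example 3.8])** *The set $\mathcal J=\partial_C\mathrm P(0)$ is the convex hull of the staircase projectors.*

**Remark 1.2 (Other base points)** Let the $m$ columns of $Q$ form an orthonormal basis of $\ker X$. By [12, Theorem 3.7 and Section 4.1], the set $\partial_C\mathrm P(X)$ consists of the operators
$$
H\mapsto V_XH+Q\,V(Q^\top HQ)\,Q^\top,
$$
where $V_X$ is fixed and $V$ ranges over the Jacobian at $0\in S^m$. See also [13, Lemma 11]. We therefore work at zero. ∎

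If $V$ is a staircase projector, so is $\mathrm{Id}-V$, as one sees by reversing the columns of $U$. Hence the compact convex set
$$
\mathcal A=2\mathcal J-\mathrm{Id},
$$
which is the Clarke Jacobian of the absolute value at zero, satisfies $\mathcal A=-\mathcal A$. Since $0\in\mathcal J$, it follows that
$$
\mathcal J\subseteq\mathcal J-\mathcal J=\mathcal A.\tag{2}
$$
The width of $\mathcal JH$ in the direction $K$ is therefore
$$
\sigma(H,K)=\max_{T\in\mathcal A}\langle TH,K\rangle .
$$

The *plenary hull* $\operatorname{plen}\mathcal A$ is the set of linear operators $T$ on $S^n$ such that $TH\in\mathcal AH$ for all $H$. Equivalently, $\langle TH,K\rangle\le\sigma(H,K)$ for all $H,K$. The plenary hull of $\mathcal J$ is $\frac12(\mathrm{Id}+\operatorname{plen}\mathcal A)$.

**Lemma 1.3** *For every $H\in S^n$,*
$$
\mathcal AH=\overline{\operatorname{conv}}\,\big\{\,|X+H|-|X| \ :\ X\in S^n\big\}.
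$$

*Proof.* The derivative of the absolute value is constant along open rays. Thus $\mathcal A$ is the closed convex hull of all its derivatives. Integration along almost every segment parallel to $H$, followed by continuity, gives $\supseteq$. Conversely, if the derivative $T$ exists at $X$, then $|tX+H|-|tX|\to TH$ as $t\to\infty$. ∎

### 1.4 Two results from operator theory

**Theorem 1.4 (Caspers, Potapov, Sukochev and Zanin [2])** *There is a universal constant $\gamma\ge3$ such that, for every 1-Lipschitz $f:\mathbb R\to\mathbb R$, all $X,H\in S^n$ and all $j$,*
$$
s_j\big(f(X+H)-f(X)\big)\le\gamma\|H\|_1/j .
$$

The next result is used only in Section 4.

**Theorem 1.5 (Lust-Piquard and Pisier [10])** *There is a universal constant $\kappa$ such that every finite family of complex $n\times n$ matrices has a decomposition $X_\alpha=Y_\alpha+Z_\alpha$ with*
$$
\operatorname{tr}\Big(\sum_\alpha Y_\alpha Y_\alpha^*\Big)^{1/2}
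+\operatorname{tr}\Big(\sum_\alpha Z_\alpha^*Z_\alpha\Big)^{1/2}
\le\kappa\,\mathbb E\Big\|\sum_\alpha\varepsilon_\alpha X_\alpha\Big\|_1,
$$
*where the $\varepsilon_\alpha$ are independent uniform signs.*

## 2 Extreme points

This section answers Question (i). We encode staircases by words and then rewrite the words by means of plane rotations.

### 2.1 Staircases, words and nilpotent products

Let $D$ be a staircase. If $D^{1n}=1$, its first row and column consist of ones; delete them and record $+$. Otherwise its last row and column are zero; delete them and record $-$. Repeating this gives a bijection between staircases and words $w\in\{+,-\}^n$, analogous to the usual encoding of threshold graphs [11].

When the indices are listed in order of deletion, $D$ becomes the matrix $D_w$ whose $(i,j)$ entry is one exactly when $w_{\min\{i,j\}}=+$.

Say that a pair $(Y,Z)$ of symmetric matrices *has type $w$* if $Y=(U\cdot D_w)(Y+Z)$ for some $U\in O(n)$. In terms of the columns $u_i$ of $U$, this means that, for all $i\le j$,
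$$
u_i^\top Zu_j=0\ \text{ if }w_i=+,\qquad u_i^\top Yu_j=0\ \text{ if }w_i=-.\tag{3}
$$
A pair may have several types.

**Lemma 2.1** *A pair $(Y,Z)$ has a type if and only if $YZ$ is nilpotent.*

*Proof.* Let $u$ be a unit vector in $\ker Y\cup\ker Z$, and let $Y',Z'$ be the compressions to $u^\perp$. Then $YZ$ is block triangular with diagonal blocks $0$ and $Y'Z'$. So $YZ$ is nilpotent exactly when $Y'Z'$ is.

If the pair has a type, apply this to $u=u_1$ and use induction on $n$. If $YZ$ is nilpotent, then $Y$ or $Z$ is singular, so such a $u$ exists. By induction $(Y',Z')$ has a type, and placing $u$ before its basis gives (3). ∎

**Theorem 2.2 (Extreme points)** *For every $H\in S^n$, the extreme points of $\mathcal JH$ are exactly the matrices $Y\in S^n$ such that $Y(H-Y)$ is nilpotent.*

*Proof.* By Theorem 1.1 and Lemma 2.1, $\mathcal JH$ is the convex hull of these matrices. They lie on the Euclidean sphere $\langle Y,H-Y\rangle=0$, so each is extreme. ∎

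### 2.2 The number of staircases

Call a set $\mathcal W$ of words *sufficient* if
$$
\mathcal JH=\operatorname{conv}\{(U\cdot D_w)H\mid U\in O(n),\ w\in\mathcal W\}\quad\text{for all }H\in S^n .
$$
By Theorem 2.2, this holds exactly when every pair with nilpotent product has a type in $\mathcal W$.

**Lemma 2.3** *Let $\{a,b\}=\{+,-\}$, and let $\alpha,\beta$ be words. A pair of type $\alpha\,aab\,\beta$ or $\alpha\,baa\,\beta$ also has type $\alpha\,aba\,\beta$.*

*Proof.* We change three consecutive basis vectors within their span, which preserves conditions (3) at all other positions. After a compression we may assume that $\alpha$ is empty. By symmetry we may take $a=-$.

Suppose the word begins with $--+$. Then $Yu_1=Yu_2=0$ and $Zu_3\in\operatorname{span}(u_1,u_2)$. Rotate $u_1,u_2$ so that $Zu_3\in\mathbb Ru_1$. The order $u_1,u_3,u_2$ gives $-+-$.

Suppose the word begins with $+--$. Then $Zu_1=0$ and $Yu_2,Yu_3\in\mathbb Ru_1$. Rotate $u_2,u_3$ so that $Yu_2=0$. The order $u_2,u_1,u_3$ gives $-+-$. ∎

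**Theorem 2.4** *The $2\lfloor n/2\rfloor+2$ words*
$$
(-+)^p(-)^{n-2p},\qquad(+-)^p(+)^{n-2p},\qquad 0\le p\le n/2,
$$
*form a sufficient set. No smaller set is sufficient.*

*Proof.* We claim that Lemma 2.3 transforms any word with $p$ pluses and $q>p$ minuses into $(-+)^p(-)^{q-p}$. The proof is by induction on $p$, the case $p=0$ being trivial.

For $p\ge1$ the word begins with $a^kb$, and repeated moves $aab\to aba$ make it begin with $ab$. Apply the induction hypothesis to the remaining letters. If $ab=-+$, we are done. Otherwise the word now begins with $+--$. Replace these letters by $-+-$, and apply the induction hypothesis again after the second letter.

The symmetric claim covers $p>q$. If $p=q$, keep the first letter $a$ and transform the rest into $(ba)^{p-1}b$. This gives $(ab)^p$ and proves sufficiency.

For minimality, let $(Y,Z)$ have a type with $d$ pluses. By (3), the form $Y$ vanishes on a subspace of dimension $n-d$, and $Z$ vanishes on one of dimension $d$. Hence $Y$ has at most $d$ positive eigenvalues, and $Z$ has at most $n-d$. Taking for $Y$ an orthogonal projector and $Z=I-Y$, we see that a sufficient set contains a word for each $d=0,\dots,n$. This settles odd $n$.

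For $n=2p$, let $Y$ and $Z$ be the direct sums of $p$ copies of
$$
\begin{pmatrix}1&0\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$
respectively. Their product is nilpotent, and each has $p$ positive eigenvalues. So every type of $(Y,Z)$ or $(Z,Y)$ has $p$ pluses. Since $Z$ is nonsingular, types of the first pair begin with $-$ and types of the second begin with $+$. Two words with $d=p$ are therefore needed. ∎

**Remark 2.5** For $\mathcal J$ itself, all $2^n$ staircases are needed. Staircase projectors lie on the sphere $\operatorname{tr}V(\mathrm{Id}-V)=0$, so all are extreme. Moreover, distinct staircases have disjoint orbits. Indeed, let $(F_\alpha)$ be an orthonormal basis of the range of $U\cdot D$, and let $\rho_i$ be the row sums of $D$. The ordered eigenvalues of $2\sum_\alpha F_\alpha^2$ are $\rho_i+D^{ii}$. They determine $D$, because $D^{ii}=1$ exactly when $\rho_i\ge i$. ∎

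## 3 The support function

We now compare $\sigma$ with $N$. After the upper bound, we bound $\sigma$ from below by each of the two terms of $N$.

### 3.1 An upper bound for all Lipschitz functions

**Proposition 3.1** *For every 1-Lipschitz $f:\mathbb R\to\mathbb R$ and all $X,H,K\in S^n$,*
$$
|\langle f(X+H)-f(X),K\rangle|\le\gamma N(H,K).
$$

*Proof.* By mollification we may assume that $f$ is $C^1$. It then suffices to bound $|\langle TH,K\rangle|$ when $T$ is the derivative of the matrix function $f$ at some point. By the Daleckii–Krein formula, $T=U\cdot D$ with all entries of $D$ in $[-1,1]$. Thus $T$ is self-adjoint and, for all $G\in S^n$,
$$
\|TG\|_2\le\|G\|_2,\qquad\|TI\|_\infty\le1,\qquad s_j(TG)\le\gamma\|G\|_1/j .
$$
The last inequality follows from Theorem 1.4 by passing to the limit in difference quotients.

Take $H_a,K_b$ as in (1), with $a\le b$. Use the Frobenius bound for the first $a$ singular values of $TH_a$, and the last bound for the others. This gives
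$$
|\langle TH_a,K_b\rangle|\le\sum_{j\le b}s_j(TH_a)\le a+\gamma a\sum_{a<j\le b}\frac1j\le\gamma N_1(H_a,K_b).
$$
Self-adjointness covers $a>b$. By (1), $|\langle TH,K\rangle|\le\gamma N_1(H,K)$ for all $H,K$.

Finally, with $h=\frac1n\operatorname{tr}H$ and $k=\frac1n\operatorname{tr}K$,
$$
\langle TH,K\rangle=\langle TH^\circ,K^\circ\rangle+h\langle TI,K\rangle+k\langle TI,H\rangle-hk\langle TI,I\rangle .
$$
The first term is bounded by $\gamma N_1(H^\circ,K^\circ)$. Each of the other three is bounded by $\|H\|_1\|K\|_1/n$, which is at most $N_0(H,K)$ by Chebyshev's sum inequality. ∎

### 3.2 Two-sided multiplications

**Lemma 3.2** *If $A,B\in S^n$ have spectral norm at most one, then the operator $T_{A,B}:H\mapsto AHB+BHA$ belongs to $32\mathcal A$.*

*Proof.* Fix $U\in O(n)$. For $z\in\{0,1\}^n$, the operator $U\cdot zz^\top$ is a staircase projector. Average over independent coordinates $z_i$ with means $a_i\in[0,1]$ to get
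$$
U\cdot\big(aa^\top+\operatorname{Diag}(a_i-a_i^2)\big)\in\mathcal J.\tag{4}
$$
Take $a=z/2$ and subtract $U\cdot\frac14zz^\top\in\mathcal J$. By (2), $U\cdot\frac14\operatorname{Diag}z\in\mathcal A$. By convexity, $U\cdot\operatorname{Diag}x\in\mathcal A$ for every $x\in[0,\frac14]^n$.

Now (4) gives $U\cdot aa^\top\in2\mathcal A$ for all $a\in[0,1]^n$. In other words, $H\mapsto CHC$ lies in $2\mathcal A$ whenever $0\preceq C\preceq I$. Apply this to the four matrices $C_{\varepsilon\eta}=\frac12I+\frac14(\varepsilon A+\eta B)$, with $\varepsilon,\eta=\pm1$, and use
$$
AHB+BHA=4\sum_{\varepsilon,\eta}\varepsilon\eta\,C_{\varepsilon\eta}HC_{\varepsilon\eta}.\qquad∎
$$

**Proposition 3.3** *For all $H,K\in S^n$, we have $N_0(H,K)\le160\,\sigma(H,K)$.*

*Proof.* We have $\langle T_{A,B}H,K\rangle=\langle A,HBK+KBH\rangle$. Maximizing over $A$, Lemma 3.2 gives
$$
\|HBK+KBH\|_1\le32\,\sigma(H,K)\qquad(B\in S^n,\ \|B\|_\infty\le1).\tag{5}
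$$

We choose unit vectors $w_i$ successively, as long as $5i-4\le n$. Let $W_i$ be the orthogonal complement of the vectors
$$
w_j,\quad H^2w_j,\quad HKw_j,\quad KHw_j,\quad K^2w_j\qquad(j<i).
$$
Its codimension is at most $5(i-1)$. Let the unit vectors $x,y\in W_i$ maximize $\|Hx\|$ and $\|Ky\|$, with $x^\top y\ge0$. The minimax principle gives $\|Hx\|\ge s_{5i-4}(H)$ and $\|Ky\|\ge s_{5i-4}(K)$.

The vector $x$ is an eigenvector of the positive semidefinite form $\|Hw\|^2$ on $W_i$. Hence $\|Hw\|\ge|x^\top w|\,\|Hx\|$ for $w\in W_i$, and similarly for $K$ and $y$. Put $w_i=(x+y)/\|x+y\|$. Then $x^\top w_i=y^\top w_i\ge1/\sqrt2$, so
$$
2\|Hw_i\|\,\|Kw_i\|\ge s_{5i-4}(H)s_{5i-4}(K).
$$

Take $B=\sum_iw_iw_i^\top$. The subspaces $\operatorname{span}(Hw_i,Kw_i)$ are mutually orthogonal, and $\|pq^\top+qp^\top\|_1=2\|p\|\|q\|$ for any vectors $p,q$. Therefore
$$
\|HBK+KBH\|_1=2\sum_i\|Hw_i\|\,\|Kw_i\|\ge\tfrac15N_0(H,K).
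$$
Combine this with (5). ∎

### 3.3 Triangular truncations

The second term of $N$ comes from many triangular truncations acting at once. Each couples one large entry of $H$ with its own family of entries of $K$. The key point is that a direct sum of any number of such truncations is a difference of only two staircase projectors.

**Lemma 3.4** *Let $\Lambda=\{(i,l)\mid1\le i\le m,\ 0\le l<r_i\}$. Suppose that the vectors $a_\alpha,b_\alpha$, $\alpha\in\Lambda$, together form an orthonormal family, and that*
$$
a_\alpha^\top Hb_\beta=a_\alpha^\top Kb_\beta=0\qquad(\alpha\ne\beta).
$$
*Put $h_\alpha=a_\alpha^\top Hb_\alpha$ and $k_\alpha=a_\alpha^\top Kb_\alpha$. Then*
$$
\sum_i\sum_{1\le l<r_i}\frac{|h_{i0}k_{il}|}{l}\le\pi\,\sigma(H,K)+N_0(H,K).
$$

*Proof.* **Step 1: two bases of $\mathbb R^r$.** Let $\Delta_r$ be the $r\times r$ matrix with ones on and above the diagonal and zeros below. Let $R$ be the cyclic shift, $(Ry)_s=y_{s+1}$, and let $\mathbf 1$ be the vector of ones.

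For $x\perp\mathbf 1$ we have $(I-R)\Delta_rx=x$. So the compression of $\Delta_r$ to $\mathbf 1^\perp$ is the inverse of $I-R$ on that subspace. Its singular values are the numbers $1/(2\sin(\pi l/r))$, $1\le l<r$. Hence there are orthonormal bases $(f_l)$ and $(g_l)$ of $\mathbb R^r$, indexed by $0\le l<r$, such that
$$
f_0=g_0=\mathbf 1/\sqrt r,\qquad f_l^\top\Delta_rg_l\ge\frac r{2\pi l}\quad(l\ge1).
$$
The numbers
$$
\theta_{ll'}=\sum_{s\le t}f_l(s)f_{l'}(s)g_l(t)g_{l'}(t)
$$
are symmetric in $l,l'$ and satisfy $\theta_{0l}\ge1/(2\pi l)$ for $l\ge1$. We add a superscript $i$ when $r=r_i$.

**Step 2: two staircases.** The vectors
$$
u_{is}=\sum_lf^i_l(s)\,a_{il},\qquad v_{it}=\sum_lg^i_l(t)\,b_{il}\qquad(1\le s,t\le r_i)
$$
are orthonormal. List the $u$'s in increasing lexicographic order, then the $v$'s in decreasing lexicographic order, and complete the list to an orthonormal basis.

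Define two symmetric matrices $D,D'$ indexed by this basis. Both have ones between any two $u$'s, including on the diagonal. Between $u_{is}$ and $v_{jt}$, the matrix $D$ has a one when $(i,s)\le(j,t)$ lexicographically, and $D'$ has a one when $i<j$. All other entries are zero.

Both matrices are staircases. Their difference selects the pairs $(u_{is},v_{it})$ with $s\le t$. Moreover $u_{is}^\top Hv_{it}=\sum_lf_l^i(s)g_l^i(t)h_{il}$, and likewise for $K$. Thus (2) yields
$$
2\,\Big|\sum_i\sum_{l,l'}\theta^i_{ll'}h_{il}k_{il'}\Big|\le\sigma(H,K).\tag{6}
$$

**Step 3: choice of signs.** Replacing $a_\alpha$ by $-a_\alpha$ preserves the hypotheses and changes the signs of $h_\alpha$ and $k_\alpha$. Do this for all indices $(i,0)$, and take half the difference of the two sums in (6). Only the terms with exactly one of $l,l'$ equal to zero remain. Choosing the signs of the $a_{il}$ with $l\ge1$ suitably, we obtain
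$$
\sum_i\sum_{l\ge1}\frac{|h_{i0}k_{il}+k_{i0}h_{il}|}{l}\le\pi\,\sigma(H,K).\tag{7}
$$

**Step 4: cancellation.** Real numbers $p,q$ satisfy $|p|\le|p+q|+\sqrt{|pq|}$, as one checks separately for $|q|\ge|p|$ and $|q|<|p|$. Consequently
$$
\frac{|h_{i0}k_{il}|}l\le\frac{|h_{i0}k_{il}+k_{i0}h_{il}|}l+\frac{|h_{i0}k_{i0}|}{2l^2}+\frac{|h_{il}k_{il}|}2 .
$$
Summed over $i$ and $l\ge1$, the last two terms contribute at most $\sum_\alpha|h_\alpha k_\alpha|$.

The matrix $\operatorname{Diag}h$ equals $(a_\alpha^\top Hb_\beta)_{\alpha,\beta}$, so its singular values are at most those of $H$. The same holds for $k$ and $K$. The rearrangement inequality gives $\sum_\alpha|h_\alpha k_\alpha|\le N_0(H,K)$, and (7) completes the proof. ∎

**Proposition 3.5** *For all $H,K\in S^n$,*
$$
N_1(H^\circ,K^\circ)\le2304\,N_0(H,K)+768\pi\,\sigma(H,K).
$$

*Proof.* We abbreviate $N_0=N_0(H,K)$ and $\sigma=\sigma(H,K)$. We use half the spectral spread of [9]:
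$$
\delta_j(H)=\tfrac12\max\{0,\lambda_j(H)-\lambda_{n+1-j}(H)\},\qquad\delta_j(H)=0\ \text{ for }j\ge n.
$$
This sequence is nonincreasing, and $\delta_j(H)\le s_j(H)$. Write $x_j=\delta_j(H)$ and $y_j=\delta_j(K)$.

**Step 1: selecting the vectors.** If $j<n$, every subspace of codimension at most $j-1$ contains orthonormal vectors $a,b$ with $a^\top Hb\ge\delta_j(H)$. To see this, take orthonormal eigenvectors $p,q$ for the largest and smallest eigenvalues of the compression of $H$. Put $a=(p+q)/\sqrt2$ and $b=(p-q)/\sqrt2$, and use interlacing.

List the pairs $(i,l)$, with $i\ge1$ and $l\ge0$, by nondecreasing weight $i(l+1)^2$. The number of pairs of weight at most $W$ is at most $W\sum_l(l+1)^{-2}<2W$. So the position $\nu$ of $(i,l)$ satisfies
$$
6\nu-5\le12\,i(l+1)^2-11.\tag{8}
$$

Go through the list as long as $6\nu-5<n$. At step $\nu$, work in the orthogonal complement of $a,b,Ha,Hb,Ka,Kb$ for all earlier pairs $a,b$. Its codimension is at most $6\nu-6$. Choose $a_{il},b_{il}$ there as above, using $H$ if $l=0$ and $K$ if $l\ge1$.

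The resulting family satisfies the hypotheses of Lemma 3.4. By (8),
$$
h_{i0}\ge x_{12i-11},\qquad k_{il}\ge y_{12i(l+1)^2}\quad(l\ge1).
$$
If $(i,l)$ is not reached, then (8) gives $y_{12i(l+1)^2}=0$. Hence
$$
\Sigma:=\sum_{i\ge1}\sum_{l\ge1}\frac{x_{12i-11}\,y_{12i(l+1)^2}}l\le\pi\sigma+N_0 .
$$

**Step 2: recovering the kernel.** Let $12i-11\le p\le12i$. Since $p\ge i$,
$$
\sum_{p\le q<48i}\frac{y_q}q\le48\,y_p .
$$
For $l\ge1$, the sum of $1/q$ over $12i(l+1)^2\le q<12i(l+2)^2$ is at most $(2l+3)/(l+1)^2\le2/l$. Therefore
$$
\sum_{q\ge48i}\frac{y_q}q\le2\sum_{l\ge1}\frac{y_{12i(l+1)^2}}l .
$$
Multiply by $x_p\le x_{12i-11}$ and sum over $p$. This gives $\sum_{p\le q}x_py_q/q\le48N_0+24\Sigma$. Repeating the argument with $H$ and $K$ exchanged, we get
$$
\sum_{p,q}\frac{x_py_q}{\max\{p,q\}}\le144\,N_0+48\pi\,\sigma.\tag{9}
$$

**Step 3: from spreads to singular values.** Let $G=H-\lambda_{\lceil n/2\rceil}(H)I$. For $j\le n/2$ we have $|\lambda_j(G)|+|\lambda_{n+1-j}(G)|=2x_j$. If $n$ is odd, the middle eigenvalue of $G$ is zero. Hence $\sum_{j\le t}s_j(G)\le2\sum_{j\le t}x_j$ for every $t\le n$.

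Also $H^\circ=G-\frac1n(\operatorname{tr}G)I$ and $\frac tn|\operatorname{tr}G|\le\sum_{j\le t}s_j(G)$. It follows that
$$
\sum_{j\le t}s_j(H^\circ)\le4\sum_{j\le t}x_j ,
$$
and similarly for $K$ and $y$. The kernel $1/\max\{p,q\}$ is positive and nonincreasing in each index. Summation by parts in each index therefore bounds $N_1(H^\circ,K^\circ)$ by 16 times the left side of (9). ∎

### 3.4 A two-sided formula for the support function

**Theorem 3.6 (Support function)** *There are universal constants $c,\gamma>0$ such that, for every $n$ and all $H,K\in S^n$,*
$$
c\,N(H,K)\le\sigma(H,K)=\sup_{X\in S^n}\big\langle|X+H|-|X|,\,K\big\rangle\le\gamma\,N(H,K).
$$

*Proof.* The equality is Lemma 1.3. The upper bound is Proposition 3.1 with $f(t)=|t|$. The lower bound follows from Propositions 3.3 and 3.5. ∎

For nonincreasing nonnegative vectors, write $x\prec_wy$ if $\sum_{j\le t}x_j\le\sum_{j\le t}y_j$ for all $t$. The Calderón operator is defined by $(\mathsf Cx)_j=\sum_ix_i/\max\{i,j\}$.

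**Corollary 3.7** *For $H\in S^n$, let*
$$
\mathcal M(H)=\{Y+Z^\circ\mid Y,Z\in S^n,\ s(Y)\prec_ws(H),\ s(Z)\prec_w\mathsf Cs(H^\circ)\}.
$$
*Then $c\,\mathcal M(H)\subseteq2\,\mathcal JH-H\subseteq\gamma\,\mathcal M(H)$.*

*Proof.* The set $\mathcal M(H)$ is compact and convex. For nonincreasing $x\ge0$, von Neumann's trace inequality shows that the maximum of $\langle Y,K\rangle$ over symmetric $Y$ with $s(Y)\prec_wx$ is $\sum_jx_js_j(K)$. Since $\langle Z^\circ,K\rangle=\langle Z,K^\circ\rangle$, the support function of $\mathcal M(H)$ is $N(H,\cdot)$. Apply Theorem 3.6. ∎

**Corollary 3.8 (The absolute value is extremal)** *There is a universal constant $C$ such that, for every 1-Lipschitz $f:\mathbb R\to\mathbb R$, every $n$ and all $X_0,H\in S^n$,*
$$
f(X_0+H)-f(X_0)\in C\,\overline{\operatorname{conv}}\,\big\{\,|X+H|-|X|\ :\ X\in S^n\big\}.
$$
*In particular, for every seminorm $\varphi$ on $S^n$ and every $H\in S^n$,*
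$$
\sup_X\varphi\big(f(X+H)-f(X)\big)\le C\sup_X\varphi\big(|X+H|-|X|\big).
$$

*Proof.* By Proposition 3.1 and Theorem 3.6, $\langle f(X_0+H)-f(X_0),K\rangle\le(\gamma/c)\,\sigma(H,K)$ for all $K$. Conclude by separation and Lemma 1.3. ∎

**Example 3.9 (A single entry)** Let $n\ge2$ and $K=vv^\top$ with $\|v\|=1$. Then $s(K^\circ)=(1-\frac1n,\frac1n,\dots,\frac1n)$, so $(\mathsf Cs(K^\circ))_j$ lies between $1/(2j)$ and $3/j$. Thus, up to universal factors, $\sup_X v^\top(|X+H|-|X|)v$ equals
$$
\|H\|_\infty+\sum_j\frac{s_j(H^\circ)}j ,
$$
whatever $v$ is. In the worst case over $X$, any prescribed diagonal entry of the increment is therefore comparable to its spectral norm. This holds even when the corresponding row of $H$ is zero. ∎

## 4 Comparing the Jacobian with its plenary hull

We turn to Question (iii). Let $\mathbb B$ be the set of linear operators on $S^n$ satisfying $\|TH\|_2\le\|H\|_2$ for all $H$, and let $\mathbb B_{\rm sa}$ be its self-adjoint part. Then $\mathcal A\subseteq\mathbb B_{\rm sa}$ and $\operatorname{plen}\mathcal A\subseteq\mathbb B$. The first inclusion is the familiar bound $0\preceq V\preceq\mathrm{Id}$ for $V\in\mathcal J$.

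### 4.1 An obstruction and an inscribed ball

**Lemma 4.1** *For $n\ge2$, there is $T_0\in\mathbb B_{\rm sa}$ such that $T_0/160\in\operatorname{plen}\mathcal A$, while $rT_0\in\mathcal A$ implies $r\le1/n$.*

*Proof.* Let $p=\lfloor n/2\rfloor$. Choose a skew-symmetric $J$ such that $J^\top J$ is a projector of rank $2p$, and put $T_0H=JHJ^\top$. Then $T_0\in\mathbb B_{\rm sa}$ and $\operatorname{tr}T_0^2=p(2p+1)$. Since $s_i(T_0H)\le s_i(H)$, Proposition 3.3 gives
$$
\langle T_0H,K\rangle\le N_0(H,K)\le160\,\sigma(H,K).
$$

For a staircase projector $V=U\cdot D$, the operator $2V-\mathrm{Id}$ is diagonal, with entries $\pm1$, in the orthonormal basis
$$
u_iu_i^\top,\qquad(u_iu_j^\top+u_ju_i^\top)/\sqrt2\quad(i<j).
$$
The corresponding diagonal entries of $T_0$ are $0$ and $-(u_i^\top Ju_j)^2$. Their absolute values sum to $p$. So $\operatorname{tr}(T_0T)\le p$ for all $T\in\mathcal A$, and $rT_0\in\mathcal A$ forces $r\le1/(2p+1)\le1/n$. ∎

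The next lemma is an analogue, for operators on $S^n$, of the estimate of Corrêa, Lami and Palazuelos [3] for local quantum measurements. The idea of using a row and column decomposition also comes from that setting.

**Lemma 4.2** *We have $\mathbb B_{\rm sa}\subseteq144\,\kappa n\,\mathcal A$.*

*Proof.* Let $L$ be a self-adjoint operator on $S^n$, and put $\beta=\max_{T\in\mathcal A}\operatorname{tr}(LT)$. By separation, it suffices to bound the trace norm of $L$ by $144\kappa n\beta$.

Extend $L$ by zero on skew-symmetric matrices, and set $L_{ijkl}=\langle L(e_ke_l^\top),e_ie_j^\top\rangle$. This tensor is invariant under $i\leftrightarrow j$, under $k\leftrightarrow l$ and under $(i,j)\leftrightarrow(k,l)$. Define $b_{ikjl}=L_{ijkl}+L_{kjil}$. Direct calculation gives
$$
\operatorname{tr}(LT_{A,B})=\sum_{i,j,k,l}b_{ikjl}A^{ik}B^{jl},\qquad
2L_{ijkl}=b_{ikjl}+b_{iljk}-b_{ijkl}.\tag{10}
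$$

The matrices $X_{jl}=(b_{ikjl})_{i,k}$ are symmetric, and $X_{jl}=X_{lj}$. By Lemma 3.2 and the first identity in (10),
$$
\Big\|\sum_{j,l}G^{jl}X_{jl}\Big\|_1\le32\beta\|G\|_\infty
$$
for every real matrix $G$, since $G$ may be replaced by its symmetric part. An $n\times n$ matrix of independent signs has expected spectral norm at most $3\sqrt n$, by the standard comparison with a Gaussian matrix. Theorem 1.5 thus gives $X_{jl}=Y_{jl}+Z_{jl}$, with the two traces in that theorem summing to at most $96\kappa\beta\sqrt n$.

Those traces are the trace norms of the tensors $Y$ and $Z$, each arranged as a matrix with one index against the other three. By the singular value decomposition,
$$
b=\sum_st_s\tau_s,\qquad t_s\ge0,\qquad\sum_st_s\le96\kappa\beta\sqrt n,
$$
where each $\tau_s$ has Euclidean norm one and is the product of a vector in one index with a tensor in the other three.

Any arrangement of such a $\tau_s$ as an $n^2\times n^2$ matrix, with two indices on each side, has rank at most $n$. Its trace norm is therefore at most $\sqrt n$. The second identity in (10) now bounds the trace norm of $L$ by $\frac32\cdot96\kappa\beta n$. ∎

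### 4.2 The three radii

**Theorem 4.3** *Let $n\ge2$.*

**a)** *The largest $r$ such that $r\mathbb B\subseteq\operatorname{plen}\mathcal A$ satisfies $\dfrac1{160\sqrt n}\le r\le\dfrac1{\sqrt n}$.*

**b)** *The largest $r$ such that $r\mathbb B_{\rm sa}\subseteq\mathcal A$ satisfies $\dfrac1{144\kappa n}\le r\le\dfrac1n$.*

**c)** *The smallest $R$ such that $R\mathcal A$ contains every self-adjoint element of $\operatorname{plen}\mathcal A$ satisfies $\dfrac n{160}\le R\le144\kappa n$.*

*Proof.* **a)** With the notation of (1),
$$
N_0(H_a,K_b)=\min\{a,b\}\ge\sqrt{ab/n}=\|H_a\|_2\|K_b\|_2/\sqrt n .
$$
Bilinear expansion and the triangle inequality give $N_0(H,K)\ge\|H\|_2\|K\|_2/\sqrt n$ for all $H,K$. The lower bound follows from Proposition 3.3.

A staircase projector maps $I$ to an orthogonal projector, so every element of $\mathcal AI$ has spectral norm at most one. Some element of $\mathbb B$ maps $I$ to $\sqrt n\,e_1e_1^\top$. This gives the upper bound.

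**b)** and **c)** follow from Lemmas 4.1 and 4.2 and the inclusion $\operatorname{plen}\mathcal A\subseteq\mathbb B$. ∎

**Remark 4.4** By Corollary 3.8, every derivative of the matrix function associated with a 1-Lipschitz $f$ lies in a universal multiple of $\operatorname{plen}\mathcal A$. In view of Theorem 4.3 c), this does not by itself place those derivatives in a universal multiple of $\mathcal A$. We do not know whether that stronger statement holds. ∎
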